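\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator*{\esssup}{esssup}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\lS}{\underline{S}}
\newcommand{\uS}{\overline{S}}
\newcommand{\lb}{[\![}
\newcommand{\rb}{]\!]}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
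\allowdisplaybreaks

\begin{document}

\title{Necessary and sufficient conditions for Nash equilibrium payoffs of stochastic differential games with reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\ We determine all Nash equilibrium payoffs of $N$-player stochastic differential games whose payoffs solve backward stochastic differential equations with one reflecting barrier or two strictly separated ones. The players use nonanticipative strategies with delay. The data are Lipschitz in the state variables and the barriers are $\frac12$-H\"older in time; no boundedness, nondegeneracy or Isaacs condition is assumed. We give two necessary and sufficient conditions. The first says that raising each player's lower barrier to his minmax value must leave his payoff asymptotically unchanged. The second identifies the equilibrium payoffs with the zeros of a monotone limit of solutions of Bellman systems with obstacles. The sufficient condition of Lin (2013) turns out not to be necessary: it can select a single, strictly dominated point of a two-dimensional set of equilibrium payoffs. The set of equilibrium payoffs is compact and convex, and it is nonempty if an Isaacs condition holds for every player.

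\section{Introduction}

This paper is concerned with the set of Nash equilibrium payoffs of a nonzero-sum stochastic differential game in which the payoffs are given by reflected backward stochastic differential equations (RBSDEs). The rigorous theory of zero-sum stochastic differential games goes back to Fleming and Souganidis \cite{FS}. RBSDEs with one barrier are due to El Karoui, Kapoudjian, Pardoux, Peng and Quenez \cite{EKPPQ}, and Hamad\`ene and Hassani \cite{HH} solved them for two separated barriers. Buckdahn and Li \cite{BL} connected zero-sum games having such payoffs with Isaacs equations with obstacles.

For two-player nonzero-sum games under Isaacs conditions, Buckdahn, Cardaliaguet and Rainer \cite{BCR} proved that Nash equilibrium payoffs exist. They also showed that these are exactly the limits of payoffs of plays which are approximately individually rational at all times: along the play, the continuation payoff $Y^j$ of each player $j$ must dominate his minmax value $W_j$. Lin \cite{L12} extended this to payoffs defined by BSDEs. Li and Li \cite{LL} treated differential games without the Isaacs condition by randomizing the strategies. For games with one reflecting barrier, two players, bounded coefficients and Isaacs conditions, Lin \cite{L13} proved existence and showed that individual rationality at all times is \emph{sufficient} \cite[Theorem 5.5]{L13}. No converse is given there. Games with two barriers were then studied in \cite{L15}.

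We show that the converse is false, and we find the exact condition. The difficulty is that RBSDEs have no strict comparison theorem: a gain made after a contact with the barrier need not be visible at the initial time. Our results are the following. They concern $N$ players and one or two barriers, under the Lipschitz assumptions (H3.1)--(H3.2) below.

\begin{itemize}
\item Let $J_j(u)$ be the payoff of player $j$ under the control profile $u$. Let $\widehat J_j(u)$ be the payoff obtained when his lower barrier is replaced by $W_j$. Then $e\in\R^N$ is a Nash equilibrium payoff if and only if $\E J_j(u^m)\to e_j$ and $\E\widehat J_j(u^m)\to e_j$ for all $j$, along some sequence $u^m$ (Theorem \ref{main}). No Isaacs condition is needed.
\item The same theorem describes the equilibrium payoffs analytically, as the zeros of a function $D(t,x,\cdot)$. This function is the decreasing limit of the solutions of explicit triangular systems of Bellman equations with obstacles.
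\item Individual rationality at all times is not necessary, even under the assumptions of \cite{L13} (Example \ref{ex1}). Individual rationality up to the first contact with the barrier is not sufficient (Example \ref{ex2}).
\item Both main theorems of \cite{L13} follow, for $N$ players and unbounded coefficients (Corollary \ref{suff} and Theorem \ref{exist}). Only the existence theorem uses an Isaacs condition.
\end{itemize}

Several of our tools come from earlier work. Punishment along a time grid is the method of \cite{BCR,L12,L13}. The discrete schemes of Section 4 follow \cite{FS}, and their convergence is proved by the argument of Barles and Souganidis \cite{BS}. Feinstein, Rudloff and Zhang \cite{FRZ} represented equilibrium values as a nodal set, for closed-loop games without reflection; for a similar treatment of state constraints see \cite{BPZ}. Bounding an optimal stopping value by a martingale that dominates the reward is the duality of \cite{DK,Ro}. What is added here is the identification of $\widehat J_j$ with the value of the best deviation (Proposition \ref{dev}), and the reduction of the condition $\widehat J_j=J_j$ to two stopped constraints on a single forward process for each player.

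Section 2 collects facts on RBSDEs, and Section 3 describes the game. Section 4 gives the probabilistic interpretation of the Isaacs equations and of the Bellman system. Section 5 contains the main theorem, its consequences and the examples. The main theorem is proved in Section 6.

\section{Preliminaries}

We work with a $d$-dimensional Brownian motion $B$ on $[0,T]$ and its augmented filtration $\mathbb F=(\F_s)$. Stopping times take values in $[0,T]$. The first time at which an event occurs is set equal to $T$ if the event does not occur. We write $S^2$ for the continuous adapted processes with square integrable supremum, and $\mathcal H^2$ for the square integrable progressive processes.

Fix $L>0$. A \emph{driver} is a progressive function $F(s,y,z)$ which is $L$-Lipschitz in $(y,z)\in\R\times\R^d$ and has $F(\cdot,0,0)\in\mathcal H^2$. For stopping times $\rho\le\theta$, let $\cE^F_{\rho,\theta}[\xi]$ be the value at $\rho$ of the BSDE with driver $F$ and terminal value $\xi\in L^2(\F_\theta)$ at $\theta$.

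We recall two standard facts (see \cite{EPQ}). Let $\mathcal Q$ be the set of probabilities with density $\exp(\int_0^T\beta\,dB-\frac12\int_0^T|\beta|^2ds)$, where $\beta$ is progressive and $|\beta|\le L$. First,
\begin{equation}\label{star}
\E^*_\rho[\xi]:=\esssup_{Q\in\mathcal Q}\E^Q[\xi\,|\,\F_\rho]=\cE^{L|z|}_{\rho,T}[\xi],
\qquad \E^*_\rho[|\xi|]\le C\,\E[\xi^2|\F_\rho]^{1/2}.
\end{equation}
The operators $\E^*_\rho$ are monotone and have the tower property. They commute with adding $\F_\rho$-measurable variables and with multiplying by indicators of events of $\F_\rho$.

Second, let $(y,z),(y',z')\in S^2\times\mathcal H^2$ satisfy BSDEs with drivers $F,F'$ on $\lb\rho,\kappa\rb$. Linearization gives $Q\in\mathcal Q$ and a process $\Gamma$ with $e^{-L(s-\rho)}\le\Gamma_s\le e^{L(s-\rho)}$ such that, for \emph{all} stopping times $\theta$ between $\rho$ and $\kappa$,
\begin{equation}\label{lin}
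y_\rho-y'_\rho=\E^Q\Big[\Gamma_\theta(y_\theta-y'_\theta)+\int_\rho^\theta\Gamma_s(F-F')(s,y_s,z_s)\,ds\,\Big|\,\F_\rho\Big].
\end{equation}

The barriers of our auxiliary equations may touch. We therefore use the following notion of solution, in the spirit of the local solutions of \cite{HH}; see also \cite{Kl}.

\begin{definition}
Let $F$ be a driver, let $\lS\le\uS$ belong to $S^2$, and let $\xi$ be $\F_T$-measurable with $\lS_T\le\xi\le\uS_T$. A process $Y\in S^2$ solves the RBSDE with data $(F,\xi,\lS,\uS)$ if $\lS\le Y\le\uS$, $Y_T=\xi$, and for all stopping times $\rho\le\theta$:
\begin{itemize}
\item[(R1)] if $Y>\lS$ on $\lb\rho,\theta\lb$, then $Y_\rho\le\cE^F_{\rho,\theta}[Y_\theta]$;
\item[(R2)] if $Y<\uS$ on $\lb\rho,\theta\lb$, then $Y_\rho\ge\cE^F_{\rho,\theta}[Y_\theta]$.
\end{itemize}
The same definition is used on subintervals of $[0,T]$.
\end{definition}

\begin{lemma}\label{comp}
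Let $Y,Y'$ be solutions with data $(F,\xi,\lS,\uS)$ and $(F',\xi',\lS',\uS')$. Suppose that $|F-F'|\le\chi\in\mathcal H^2$ on $\lb\rho,\theta\rb$. Put $\kappa=\theta\wedge\inf\{s\ge\rho: Y_s=\lS_s\text{ or }Y'_s=\uS'_s\}$. Then, for some $Q\in\mathcal Q$,
\[
Y_\rho-Y'_\rho\le\E^Q\Big[e^{L(\kappa-\rho)}\Big((Y_\kappa-Y'_\kappa)^++\int_\rho^\kappa\chi_s\,ds\Big)\Big|\,\F_\rho\Big].
\]
On $\{\kappa<\theta\}$ we have $Y_\kappa-Y'_\kappa\le\max(\lS_\kappa-\lS'_\kappa,\ \uS_\kappa-\uS'_\kappa)$.
\end{lemma}

\begin{proof}
By (R1) and (R2), $Y_\rho-Y'_\rho\le\cE^F_{\rho,\kappa}[Y_\kappa]-\cE^{F'}_{\rho,\kappa}[Y'_\kappa]$. Now apply \eqref{lin}. The last assertion follows from the definition of $\kappa$.
\end{proof}

\begin{lemma}\label{ex}
Every set of data has exactly one solution. If $\lS<\uS$, it is the solution in the usual sense.
\end{lemma}

\begin{proof}
Uniqueness follows from Lemma \ref{comp}. Suppose that $\lS<\uS$ on $[0,T]$. By \cite[Theorem 3.7]{HH} there are $Y\in S^2$, a progressive $Z$ with $\int_0^T|Z|^2ds<\infty$ a.s., and continuous nondecreasing $K^\pm$, such that $\lS\le Y\le\uS$, $Y_T=\xi$ and
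\[
dY=-F(s,Y,Z)\,ds-dK^++dK^-+Z\,dB,\qquad (Y-\lS)\,dK^+=(\uS-Y)\,dK^-=0 .
\]
If $Y>\lS$ on $\lb\rho,\theta\lb$, then $K^+$ is constant on $\lb\rho,\theta\rb$. Stop when $\int_\rho^\cdot|Z|^2ds+K^--K^-_\rho$ reaches $m$, apply the comparison theorem for BSDEs, and let $m\to\infty$. This gives (R1), and (R2) is symmetric.

In general, let $Y^\eta$ be the solution with lower barrier $\lS-\eta$, where $\eta>0$. Lemma \ref{comp} gives $|Y^\eta-Y^{\eta'}|\le e^{LT}|\eta-\eta'|$, so $Y^\eta$ has a uniform limit $Y$ as $\eta\to0$. Suppose that $Y>\lS$ on $\lb\rho,\theta\lb$. Then $\theta_m=\theta\wedge\inf\{s\ge\rho:Y_s\le\lS_s+1/m\}$ increases to $\theta$. For small $\eta$, (R1) applies to $Y^\eta$ on $\lb\rho,\theta_m\rb$. Letting $\eta\to0$ and then $m\to\infty$ gives (R1) for $Y$. Property (R2) is proved in the same way.
\end{proof}

Solutions are \emph{local}: if two sets of data agree after time $s$ on an event of $\F_s$, then so do the solutions. To see this, paste the two solutions along the event and use uniqueness.

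\begin{lemma}\label{DM}
Let $Y$ be a solution. If $Y<\uS$ (resp.\ $Y>\lS$) on $\lb t,\tau\lb$, there are $Z\in\mathcal H^2$ and a nondecreasing (resp.\ nonincreasing) process $K$ such that $dY=-F(s,Y,Z)ds-dK+Z\,dB$ on $\lb t,\tau\rb$. If moreover $\theta\le\tau$ and $\lS<Y<\uS$ on $\lb t,\theta\lb$, then $K$ is constant on $\lb t,\theta\rb$.
\end{lemma}

\begin{proof}
The process $Y_{\cdot\wedge\tau}\in S^2$ is a supermartingale (resp.\ submartingale) for the driver $F1_{\lb t,\tau\rb}$. The first assertion is its nonlinear Doob--Meyer decomposition, due to Peng \cite{P}. Under the last hypothesis, (R1) and (R2) show that $Y$ solves the unreflected BSDE on $\lb t,\theta\rb$.
\end{proof}

\section{Nonzero-sum stochastic differential games with reflection}

There are $N\ge2$ players. Player $j$ acts in a compact metric space $U_j$. We put $U=\prod_jU_j$ and $U_{-j}=\prod_{l\ne j}U_l$. For an initial time $t$, let $\cU$, $\cU_j$, $\cU_{-j}$ be the corresponding sets of progressive processes on $[t,T]$. Equalities between controls are understood $ds\,d\mathbb P$-a.e.

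Call a function $w$ on $[0,T]\times\R^n$ \emph{regular} if, for some $C$ and all arguments,
\[
|w(s,x)-w(s',x')|\le C\big(|x-x'|+(1+|x|)|s-s'|^{1/2}\big).
\]
Our standing assumptions are the following.
\begin{itemize}
\item[(H3.1)] The functions $b(s,x,u)\in\R^n$, $\sigma(s,x,u)\in\R^{n\times d}$, $f_j(s,x,y,z,u)\in\R$ and $\Phi_j(x)\in\R$ are continuous. They are $L$-Lipschitz in $(x,y,z)\in\R^n\times\R\times\R^d$, uniformly in $(s,u)\in[0,T]\times U$.
\item[(H3.2)] The barriers $h_j<g_j$ are regular, and $h_j(T,\cdot)\le\Phi_j\le g_j(T,\cdot)$.
\end{itemize}

For $u\in\cU$ the state solves
\begin{equation}\label{sde}
dX_s=b(s,X_s,u_s)\,ds+\sigma(s,X_s,u_s)\,dB_s,\qquad X_t=x .
\end{equation}
We abbreviate $w(s,X_s)$ to $w[s]$. Let $Y^{j,u}$ solve the RBSDE with data
\[
\big(f_j(s,X_s,y,z,u_s),\ \Phi_j(X_T),\ h_j[\cdot],\ g_j[\cdot]\big).
\]
Player $j$ maximizes the $\F_t$-measurable payoff $J_j(u)=J_j(t,x;u):=Y^{j,u}_t$.

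\begin{remark}\label{one}
Games with one barrier or none are included. For them, the a priori estimates of \cite{EKPPQ,EPQ} give $|Y^{j,u}_s|\le C_0(1+|X_s|)$, uniformly in $u$. A missing barrier may thus be replaced by $\pm C_1(1+|x|)$ with $C_1$ large. In particular the games of \cite{L13} satisfy (H3.1)--(H3.2).
\end{remark}

Constants $C$ never depend on the controls. We use freely the bound $\E[\sup_{s\ge\rho}|X_s|^p|\F_\rho]\le C_p(1+|X_\rho|^p)$. For regular $w$ and stopping times $\rho\le\theta\le\rho+\delta$, the usual SDE estimates also give
\begin{equation}\label{osc}
\E\Big[\sup_{\rho\le s\le\theta}|w[s]-w[\rho]|^2\,\Big|\,\F_\rho\Big]\le C\delta(1+|X_\rho|)^2 .
\end{equation}

\begin{lemma}\label{est}
Let $Y$ solve the RBSDE on $[s,r]$ with driver $f_j(\cdot,X,\cdot,\cdot,u)$, barriers $w^-[\cdot]\le w^+[\cdot]$ and terminal value $\varphi(X_r)$, where $w^\pm$ are regular.

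(i) Let $w^\pm$ and $\varphi$ be $\Lambda$-Lipschitz in $x$, with $\Lambda\ge1$. Let $(X',Y')$ correspond to the same control and another initial state $X'_s\in L^2(\F_s)$. Then $|Y_s-Y'_s|\le\Lambda e^{C(r-s)}|X_s-X'_s|$, where $C$ depends only on $L$.

(ii) If $s\le\rho\le\theta\le(\rho+\delta)\wedge r$, then $|Y_\rho-\E[Y_\theta|\F_\rho]|\le C\sqrt\delta\,(1+|X_\rho|)$.
\end{lemma}

\begin{proof}
(i) By It\^o's formula, $e^{-2C(\cdot-s)}|X-X'|^2$ is a supermartingale under every $Q\in\mathcal Q$, for a suitable $C=C(L)$. Lemma \ref{comp} with $\chi=L|X-X'|$ therefore bounds $|Y_s-Y'_s|$ by $e^{(L+C)(r-s)}(\Lambda+L(r-s))|X_s-X'_s|$. This gives the claim.

(ii) Let $\kappa$ be the minimum of $\theta$ and the first time from $\rho$ on at which $Y=w^-[\cdot]$. By (R1), the Cauchy--Schwarz inequality and the $L^2$ estimate for BSDEs,
\[
Y_\rho\le\cE_{\rho,\kappa}[Y_\kappa]\le\E[Y_\kappa|\F_\rho]+C\sqrt\delta(1+|X_\rho|).
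\]
Since $Y_\kappa\le Y_\theta+|w^-[\kappa]-w^-[\theta]|$, the upper bound follows from \eqref{osc}. The lower bound is symmetric.
\end{proof}

We use the strategies of \cite{L12,L13}, written for $N$ players.

\begin{definition}
An \emph{NAD strategy} (nonanticipative strategy with delay) of player $j$ is a measurable map $\alpha_j:\cU_{-j}\to\cU_j$ with the following two properties.

1) If $v=v'$ on $\lb t,\theta\rb$ for a stopping time $\theta$, then $\alpha_j(v)=\alpha_j(v')$ on $\lb t,\theta\rb$.

2) To each $v$ are attached stopping times $t=T_0(v)\le T_1(v)\le\cdots$, a.s.\ equal to $T$ from some index on, such that the following holds. If $v=v'$ up to $T_{l-1}(v)$ on an event of $\F_t$, then on this event $T_i(v)=T_i(v')$ for $i\le l$, and $\alpha_j(v)=\alpha_j(v')$ up to $T_l(v)$.
\end{definition}

Measurability refers to the topology of convergence in measure. The strategies built below are compositions of continuous operations and Borel functions, so they are measurable. A control is identified with a constant strategy.

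Call a map $\Psi$ between spaces of controls \emph{strictly causal} if the following holds. For every control $v$ and stopping time $\theta\ge t$ there is a stopping time $\theta'\ge\theta$, with $\theta'>\theta$ on $\{\theta<T\}$, such that $v'=v$ on $\lb t,\theta\rb$ implies $\Psi(v')=\Psi(v)$ on $\lb t,\theta'\rb$. A map with finitely many strictly causal components is strictly causal.

\begin{lemma}\label{fix}
(i) NAD strategies are strictly causal.

(ii) A strictly causal map $\Psi$ from a space of controls to itself has a unique fixed point $v^*$. If $\Psi(v)=v$ on $\lb t,\theta\rb$, then $v=v^*$ on $\lb t,\theta\rb$.
\end{lemma}

\begin{proof}
(i) Let $v'=v$ on $\lb t,\theta\rb$, and put $\Omega_l=\{T_{l-1}(v)\le\theta\}\in\F_\theta$. Let $v''$ equal $v'$ on $\Omega_l$ after $\theta$, and equal $v$ elsewhere. Then $v''=v$ up to $T_{l-1}(v)$, and $v''=v'$ up to the stopping time $T1_{\Omega_l}+\theta1_{\Omega_l^c}$. By 1) and 2), on $\Omega_l$ we have $\alpha_j(v')=\alpha_j(v'')=\alpha_j(v)$ up to $T_l(v)$. So we may take for $\theta'$ the first $T_l(v)$ that exceeds $\theta$.

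(ii) Say that $v$ is \emph{fixed up to $\theta$} if $\Psi(v)=v$ on $\lb t,\theta\rb$. Let $v,v'$ both be fixed up to $\theta$, and let $\rho$ be the largest stopping time up to which they agree. By strict causality they agree up to $\rho'\wedge\theta$, where $\rho'>\rho$ on $\{\rho<T\}$. Hence $\rho\ge\theta$. It remains to prove existence.

Put $\theta_0=t$. Given $\theta_{m-1}$, choose $v^m$ fixed up to some $\theta_m\ge\theta_{m-1}$, with $\E\theta_m$ within $1/m$ of the supremum over all such choices. The $v^m$ are consistent, so they define a control $v$ that is fixed up to $\theta=\sup_m\theta_m$. By strict causality, $\Psi(v)$ is fixed up to a time $\theta'\ge\theta$ with $\theta'>\theta$ on $\{\theta<T\}$. But $\E\theta'\le\E\theta_m+1/m$ for all $m$. Thus $\theta=T$.
\end{proof}

Every profile $\alpha=(\alpha_1,\dots,\alpha_N)$ of NAD strategies therefore has a unique \emph{outcome} $u\in\cU$, defined by $u_j=\alpha_j(u_{-j})$ for all $j$. We set $J_j(\alpha)=J_j(u)$.

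\section{Probabilistic interpretation of Isaacs and Bellman equations with obstacles}

We first consider a single payoff and drop the index $j$. Let $U=U'\times U''$, and put
\[
H(s,x,y,p,P,u)=\tfrac12\mathrm{tr}(\sigma\sigma^{\top}P)+b\cdot p+f(s,x,y,\sigma^{\top}p,u),\qquad H^+=\inf_{u''\in U''}\sup_{u'\in U'}H,
\]
where $b$ and $\sigma$ are evaluated at $(s,x,u)$. By Buckdahn and Li \cite[Theorems 4.1 and 5.1]{BL}, under (H3.1)--(H3.2) the equation
\begin{equation}\label{isaacs}
\min\Big\{w-h,\ \max\big\{w-g,\ -\partial_sw-H^+(s,x,w,\nabla w,\nabla^2w)\big\}\Big\}=0,\qquad w(T,\cdot)=\Phi,
\end{equation}
has exactly one continuous viscosity solution $W$ of linear growth.

For $m\ge1$ we use the grid $t_i=i\delta$, where $\delta=T/m$. The next proposition produces all the feedback rules that we need.

\begin{proposition}\label{feed}
The function $W$ is regular and $h\le W\le g$. Let $\cG$ be a family of nonempty Borel subsets of $U$ such that, identically,
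\[
\text{(a)}\quad\inf_{G\in\cG}\sup_{u\in G}H=H^+\qquad\text{or}\qquad\text{(b)}\quad\sup_{G\in\cG}\inf_{u\in G}H=H^+ .
\]
For every $\eps>0$ and all large $m$ there are Borel maps $G_i:\R^n\to\cG$, with countable range, having the following property. Let $(t,x)$, $u\in\cU$ and a stopping time $\rho\ge t$ satisfy
\begin{equation}\label{follow}
u_s\in G_i(X_{t_i})\quad\text{for a.e.\ }s\in(t_i,t_{i+1}],\text{ a.s.\ on }\{\rho<t_i\},\quad\text{whenever }t<t_i<T .
\end{equation}
Then $Y^u_\rho\le W[\rho]+\eps(1+|X_\rho|^2)$ in case (a), and $Y^u_\rho\ge W[\rho]-\eps(1+|X_\rho|^2)$ in case (b).
\end{proposition}

\begin{proof}
We treat (a). For (b), reverse all inequalities and exchange $\inf$ with $\sup$ and $h$ with $g$. The family of all sets $U'\times\{u''\}$ satisfies (a), so the proof also gives the first assertion.

\emph{Step 1: a discrete scheme.} Let $\Pi_i^{x,u}[\varphi]$ be the value at $t_i$ of the RBSDE on $[t_i,t_{i+1}]$ with $X_{t_i}=x$, control $u$, barriers $h[\cdot],g[\cdot]$ and terminal value $\varphi(X_{t_{i+1}})$. Put $V_m=\Phi$ and
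\[
V_i^G(x)=\min\big\{c\in\R:\ \Pi_i^{x,u}[V_{i+1}]\le c\text{ a.s.\ for all $G$-valued controls }u\big\},\qquad V_i=\inf_{G\in\cG}V_i^G .
\]
These functions lie between $h(t_i,\cdot)$ and $g(t_i,\cdot)$. By Lemma \ref{est}(i) they have a Lipschitz constant $\Lambda\ge1$ independent of $i$, $G$ and $m$. We take $\Lambda$ larger than the regularity constants of $h$ and $g$.

Let $\psi\in C^{1,2}$ and let $\theta\in[t_i,t_{i+1}]$ be a stopping time. Suppose that, along the trajectory up to $\theta$, $\nabla\psi$ is bounded, $\psi\ge h$, and $\partial_s\psi+H(\cdot,\psi,\nabla\psi,\nabla^2\psi,u_s)\le0$. Then the solution $Y$ that defines $\Pi_i^{x,u}[\varphi]$ satisfies
\begin{equation}\label{test}
\Pi_i^{x,u}[\varphi]\le\psi(t_i,x)+C\,\E\big[((Y_\theta-\psi[\theta])^+)^2\,\big|\,\F_{t_i}\big]^{1/2}.
\end{equation}
Indeed, let $\kappa$ be the minimum of $\theta$ and the first time at which $Y=h[\cdot]$. Then $Y_{t_i}\le\cE_{t_i,\kappa}[Y_\kappa]$ by (R1), and $\psi(t_i,x)\ge\cE_{t_i,\kappa}[\psi[\kappa]]$ by It\^o's formula. Moreover $Y_\kappa\le\psi[\kappa]$ on $\{\kappa<\theta\}$. So \eqref{test} follows from \eqref{lin} and \eqref{star}. The mirror image of \eqref{test} holds when $\psi\le g$ and $\partial_s\psi+H\ge0$.

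\emph{Step 2: regularity in time.} Fix $x_0$ and $i<l$. Put $r=(t_l-t_i)^{1/2}$ and
\[
q(x)=\big((1+|x_0|)^2r^2+|x-x_0|^2\big)^{1/2},\quad\lambda(s)=2\Lambda e^{M(t_l-s)/r^2},\quad\psi(s,x)=V_l(x_0)+\lambda(s)q(x).
\]
Then $\psi\ge h$ on $[t_i,t_l]\times\R^n$ and $\psi(t_l,\cdot)\ge V_l$. We have $|\nabla q|\le1$, $0\le\nabla^2q\le q^{-1}\mathrm{Id}$ and $1+|x|+|x_0|\le Cq/r$. Hence $H(\cdot,\psi,\nabla\psi,\nabla^2\psi,u)\le C\lambda q/r^2$ for all $u$, with $C$ independent of $M$. On the other hand $\partial_s\psi=-M\lambda q/r^2$.

Take $M=C$. Backward induction with \eqref{test} gives $V_i\le\psi(t_i,\cdot)$. The function $V_l(x_0)-\lambda q$ gives a lower bound in the same way. Therefore
\[
|V_i(x_0)-V_l(x_0)|\le2\Lambda e^M(1+|x_0|)(t_l-t_i)^{1/2}.
\]

\emph{Step 3: convergence.} Interpolate the $V_i$ linearly in time. By the Arzel\`a--Ascoli theorem, every subsequence in $m$ has a further subsequence converging locally uniformly. The limit $w$ is regular, $h\le w\le g$, and $w(T,\cdot)=\Phi$. We show that $w$ solves \eqref{isaacs}. It then follows that $w=W$ and that the whole sequence converges.

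Let $\psi$ be a test function such that $w-\psi$ has a strict local maximum, equal to $0$, at $(s_0,x_0)$ with $s_0<T$. If the subsolution inequality fails, then $w>h$ and $\partial_s\psi+H^+<0$ at this point. By (a) there are $G\in\cG$, $\eta>0$ and a small closed cylinder $O$ around the point on which
\[
\psi+c\ge h,\qquad\partial_s\psi+H(\cdot,\psi+c,\nabla\psi,\nabla^2\psi,u)\le-\eta\qquad(u\in G,\ |c|\le\eta).
\]
Let $c_m$ be the maximum of $V_i(x)-\psi(t_i,x)$ over $(t_i,x)\in O$, attained at $(t_i,x_m)$. Then $c_m\to0$ and $(t_i,x_m)\to(s_0,x_0)$.

Apply \eqref{test} to $\psi+c_m-\eta(t_{i+1}-s)$ and a $G$-valued control, with $\theta$ the minimum of $t_{i+1}$ and the exit time from $O$. The positive part in \eqref{test} is bounded and vanishes on $\{\theta=t_{i+1}\}$. Also $\mathbb P(\theta<t_{i+1}|\F_{t_i})\le C\delta^4$. Thus
\[
V_i(x_m)\le V_i^G(x_m)\le V_i(x_m)-\eta\delta+C\delta^2,
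\]
which is impossible for large $m$.

If the supersolution inequality fails at a strict local minimum, then $w<g$ and $\partial_s\psi+H^+>0$ there. By (a) and uniform continuity, there are $\eta$ and $O$ such that every $G$ contains a point $u_G$ for which, on $O$ and for $|c|\le\eta$,
\[
\psi+c\le g,\qquad\partial_s\psi+H(\cdot,\psi+c,\nabla\psi,\nabla^2\psi,u_G)\ge\eta .
\]
Take minimizers $(t_i,x_m)$ and apply the mirror image of \eqref{test} with the constant control $u_G$. This gives $V_i^G(x_m)\ge V_i(x_m)+\eta\delta-C\delta^2$ for every $G$, again a contradiction.

\emph{Step 4: the feedback.} The $V_i^G$ are equi-Lipschitz. So there is a map $G_i$, constant on the cells of a fine countable Borel partition, with $V_i^{G_i(x)}(x)\le V_i(x)+\delta^2$.

If a control is $G$-valued on an event of $\F_{t_i}$, then $\Pi_i^{\xi,u}[V_{i+1}]\le V_i^G(\xi)$ on that event, for every initial state $\xi\in L^2(\F_{t_i})$. This holds for simple $\xi$ by locality, and in general by Lemma \ref{est}(i).

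Assume \eqref{follow}. Backward induction and Lemma \ref{comp} now give
\[
Y^u_{t_i}\le V_i(X_{t_i})+\eps_i\ \text{ on }\{\rho<t_i\},\qquad\text{where }\eps_m=0,\quad\eps_i=e^{L\delta}\eps_{i+1}+\delta^2\le C\delta .
\]
By Step 3 and linear growth, $\sup_{i,x}|V_i(x)-W(t_i,x)|/(1+|x|^2)\to0$. Let $\theta$ be the first grid point strictly after $\rho$. Then $Y^u_\theta\le W[\theta]+o(1)(1+|X_\theta|^2)$, where $o(1)$ depends only on $m$. Lemma \ref{est}(ii) and \eqref{osc} carry this bound back from $\theta$ to $\rho$.
\end{proof}

From now on $H_j$, $H_j^+$ and $W_j$ refer to the data of player $j$, with $U'=U_j$ and $U''=U_{-j}$. We call $W_j$ his \emph{minmax value}. In the setting of \cite[Section 5]{L13}, it is the function denoted by $W_j$ there, since both solve \eqref{isaacs}.

We next introduce the Bellman system. Adjoin to \eqref{sde} the forward equations
\begin{equation}\label{fwd}
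dy^j_s=-f_j(s,X_s,y^j_s,z^j_s,u_s)\,ds+z^j_s\,dB_s,\qquad y^j_t=y_j,\qquad j=1,\dots,N.
\end{equation}
The enlarged state $\Xi=(X,y^1,\dots,y^N)$ is controlled by $\nu=(u,z)$. Denote its drift by $\tilde b$ and its diffusion matrix by $\tilde\sigma$. For $k\ge1$ put $U^k=U\times\{z\in\R^{N\times d}:|z|\le k\}$. The notation $w[s]$ is also used for $w(s,\Xi_s)$.

Let $I=\{1,\dots,N\}\times\{+,-\}$, and define the following functions of $(s,x,y)$:
\[
\begin{array}{lll}
\ell_{j+}=(W_j-y_j)^+,\quad&c_{j+}=(g_j-y_j)^+,\quad&\phi_{j+}=(\Phi_j-y_j)^+,\\[1mm]
\ell_{j-}=(y_j-g_j)^+,&c_{j-}=(y_j-h_j)^+,&\phi_{j-}=(y_j-\Phi_j)^+ .
\end{array}
\]
Set $D^k_\emptyset=0$. For nonempty $A\subset I$, put $\ell_A=\sum_{a\in A}\ell_a$ and $M_A=\min_{a\in A}(c_a+D^k_{A\setminus\{a\}})$. Consider, on $[0,T]\times\R^{n+N}$,
\begin{equation}\label{hjb}
\left\{\begin{aligned}
&\max\Big\{D^k_A-M_A,\ -\partial_sD^k_A-\ell_A-\inf_{\nu\in U^k}\Big[\tfrac12\mathrm{tr}(\tilde\sigma\tilde\sigma^{\top}\nabla^2D^k_A)+\tilde b\cdot\nabla D^k_A+L|\tilde\sigma^{\top}\nabla D^k_A|\Big]\Big\}=0,\\
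&D^k_A(T,\cdot)=\sum_{a\in A}\phi_a .
\end{aligned}\right.
\end{equation}
The system is triangular, since the equation for $A$ involves only smaller sets.

Let $\bar c_a$ equal $c_a$ for $s<T$ and $\phi_a$ for $s=T$. For stopping times $\tau_a\ge\rho$ define
\[
\cC_A(\rho)=\sum_{a\in A}\Big(\int_\rho^{\tau_a}\ell_a[s]\,ds+\bar c_a[\tau_a]\Big).
\]
The term of index $j+$ vanishes when $y^j$ stays above $W_j$ until it reaches $g_j$. The term of index $j-$ vanishes when $y^j$ stays below $g_j$ until it reaches $h_j$. In both cases the target at time $T$ is $\Phi_j$.

\begin{proposition}\label{bell}
For each $k$, the system \eqref{hjb} has exactly one family of nonnegative continuous viscosity solutions of linear growth. Moreover
\begin{equation}\label{rep}
D^k_I(t,x,y)=\inf\E\big[\E^*_t[\cC_I(t)]\big],
\end{equation}
where the infimum is over all $U^k$-valued controls and all stopping times $\tau_a\ge t$, $a\in I$.
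\end{proposition}

\begin{proof}
By induction on $|A|$ we prove that $D^k_A$ exists, is unique and is regular, and that the following hold for every control $\nu$ and stopping time $\rho\ge t$.
\begin{itemize}
\item[(1)] $D^k_A[\rho]\le\E^*_\rho[\cC_A(\rho)]$ for all $\tau_a\ge\rho$.
\item[(2)] For each $\eps>0$ one can change $\nu$ after $\rho$ and choose $\tau_a\ge\rho$ so that $\E^*_\rho[\cC_A(\rho)]\le D^k_A[\rho]+\eps(1+|\Xi_\rho|^2)$.
\end{itemize}
There is nothing to prove for $A=\emptyset$.

Let $A\neq\emptyset$. Consider the state $\Xi$, the driver $\ell_A+L|\zeta|$ (where $\zeta$ is the martingale integrand), the barriers $-1$ and $M_A$, and the terminal function $\sum_{a\in A}\phi_a$. These data satisfy (H3.1)--(H3.2) with another Lipschitz constant, because $M_A$ is regular and nonnegative and $\phi_a\le c_a(T,\cdot)$. Let $Y^A$ be the corresponding RBSDE solution. Let $D^k_A$ be the solution of \eqref{isaacs} for these data, with $U'$ a point and $U''=U^k$.

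Applying (R2) up to the first contact with $M_A$ gives $Y^A\ge0$. Proposition \ref{feed}(b), with $\cG=\{U^k\}$, gives $D^k_A[\rho]\le Y^A_\rho$. Proposition \ref{feed}(a), with $\cG$ the family of singletons, shows that $\nu$ can be changed after $\rho$ so that
\begin{equation}\label{near}
Y^A_\rho\le D^k_A[\rho]+\eps(1+|\Xi_\rho|^2).
\end{equation}
In particular $D^k_A\ge0$. For nonnegative functions the obstacle $-1$ is inactive, so \eqref{isaacs} is equivalent to \eqref{hjb}. This proves existence, uniqueness and regularity.

Put $\bar M_A=\min_{a\in A}(\bar c_a+D^k_{A\setminus\{a\}})$. Then $Y^A\le\bar M_A[\cdot]$, with equality at $T$. By (R1), for all $\theta\ge\rho$,
\begin{equation}\label{onestep}
Y^A_\rho\le\E^*_\rho\Big[\int_\rho^\theta\ell_A[s]\,ds+\bar M_A[\theta]\Big].
\end{equation}
By (R2), equality holds when $\theta$ is the first time from $\rho$ on at which $Y^A=\bar M_A[\cdot]$.

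If $\theta=\min_{a\in A}\tau_a$, then on the event $\{\tau_a=\theta\}\in\F_\theta$ we have
\begin{equation}\label{split}
\cC_A(\rho)=\int_\rho^\theta\ell_A[s]\,ds+\bar c_a[\theta]+\cC_{A\setminus\{a\}}(\theta).
\end{equation}
Apply $\E^*_\theta$ and the induction hypothesis (1), and then $\E^*_\rho$ and \eqref{onestep}. This proves (1).

For (2), take a control satisfying \eqref{near} and the time $\theta$ that gives equality in \eqref{onestep}. On the event where $a$ is the first index attaining $\bar M_A[\theta]$, set $\tau_a=\theta$. On that event, continue after $\theta$ as in (2) for $A\setminus\{a\}$. By \eqref{split}, the total error is at most $\eps(1+|\Xi_\rho|^2)+\eps\E^*_\rho[1+|\Xi_\theta|^2]\le C_k\eps(1+|\Xi_\rho|^2)$. This proves (2).

Formula \eqref{rep} is the case $A=I$, $\rho=t$.
\end{proof}

By \eqref{rep}, $D^k_I$ is nonincreasing in $k$. We define
\[
D=\lim_{k\to\infty}D^k_I\ \ge0 .
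\]

\section{Nash equilibrium payoffs}

Fix $(t,x)\in[0,T)\times\R^n$. From here on, constants may depend on $x$. The following definition is that of \cite{BCR,L13}.

\begin{definition}
A vector $e\in\R^N$ is a \emph{Nash equilibrium payoff} at $(t,x)$ if, for every $\eps>0$, there is an NAD profile $\alpha$ such that, for every $j$ and every NAD strategy $\alpha'_j$,
\[
J_j(\alpha'_j,\alpha_{-j})\le J_j(\alpha)+\eps\quad\text{a.s.},\qquad|\E J_j(\alpha)-e_j|\le\eps .
\]
The set of these vectors is denoted by $\cN(t,x)$.
\end{definition}

For $u\in\cU$, let $\widehat Y^{j,u}$ solve the RBSDE with data
\[
\big(f_j(s,X_s,y,z,u_s),\ \Phi_j(X_T),\ W_j[\cdot],\ g_j[\cdot]\big),
\]
and put $\widehat J_j(u)=\widehat Y^{j,u}_t$. Only the lower barrier has changed. Since $W_j\ge h_j$, Lemma \ref{comp} gives $\widehat Y^{j,u}\ge Y^{j,u}$.

We can now state our main result. It is proved in Section 6.

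\begin{theorem}\label{main}
Assume (H3.1)--(H3.2). For $e\in\R^N$ the following are equivalent.
\begin{itemize}
\item[(i)] $e$ is a Nash equilibrium payoff at $(t,x)$.
\item[(ii)] For every $\eps>0$ there is $u\in\cU$ such that
\[
|\E J_j(u)-e_j|\le\eps\quad\text{and}\quad\E\widehat J_j(u)\le\E J_j(u)+\eps,\qquad j=1,\dots,N.
\]
\item[(iii)] $D(t,x,e)=0$.
\end{itemize}
The set $\cN(t,x)$, which may be empty, is compact and convex.
\end{theorem}

To check (ii) we use the following bound. Let $\kappa$ be the first time at which $\widehat Y^{j,u}=W_j[\cdot]$ or $Y^{j,u}=g_j[\cdot]$. In the second case $\widehat Y^{j,u}_\kappa=Y^{j,u}_\kappa$. Hence Lemma \ref{comp} and \eqref{star} give
\begin{equation}\label{gap}
\widehat J_j(u)-J_j(u)\le C\,\E\big[((W_j[\kappa]-Y^{j,u}_\kappa)^+)^2\,\big|\,\F_t\big]^{1/2}.
\end{equation}
The first consequence extends \cite[Theorem 5.5]{L13}.

\begin{corollary}\label{suff}
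Assume (H3.1)--(H3.2). Suppose that for every $\eps>0$ there is $u\in\cU$ such that, for all $j$ and all $s\in[t,T]$,
\begin{equation}\label{IR}
|\E J_j(u)-e_j|\le\eps,\qquad\mathbb P\big(Y^{j,u}_s\ge W_j[s]-\eps\,\big|\,\F_t\big)\ge1-\eps\quad\text{a.s.}
\end{equation}
Then $e\in\cN(t,x)$.
\end{corollary}

\begin{proof}
Put $R_s=(W_j[s]-Y^{j,u}_s)^+$, and let $\theta$ be the first grid point after $\kappa$. By Lemma \ref{est}(ii) and \eqref{osc},
\[
R_\kappa\le\E[R_\theta|\F_\kappa]+Cm^{-1/2}(1+|X_\kappa|).
\]
By \eqref{IR} and the Cauchy--Schwarz inequality,
\[
\E[R_\theta^2|\F_t]\le\eps^2+\sum_{t_i>t}\E[R_{t_i}^21_{\{R_{t_i}>\eps\}}|\F_t]\le\eps^2+Cm\sqrt\eps .
\]
So \eqref{gap} gives $\widehat J_j(u)-J_j(u)\le C(\eps^2+m\sqrt\eps+1/m)^{1/2}$. Choosing $m$ large and then $\eps$ small, we obtain (ii).
\end{proof}

The second consequence is an existence theorem.

\begin{theorem}\label{exist}
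Assume (H3.1)--(H3.2) and the Isaacs conditions $\sup_{u_j}\inf_{u_{-j}}H_j=H_j^+$ for $j=1,\dots,N$. Then $\cN(t,x)\neq\emptyset$.
\end{theorem}

\begin{proof}
Proposition \ref{feed}(b) applies to the payoff of player $j$ and the family of all sets $\{u_j\}\times U_{-j}$, $u_j\in U_j$. It gives each player a feedback rule, on a common grid. Let $u$ be obtained by using all these rules at once, with any constant control up to the first grid point after $t$. Then \eqref{follow} holds for every player and every $\rho$. So \eqref{gap} gives $\widehat J_j(u)-J_j(u)\le C\eps$ for all $j$. The vectors $(\E J_j(u))_j$ are bounded, and every accumulation point as $\eps\to0$ satisfies (ii).
\end{proof}

We end the section with two examples. In both,
\[
N=2,\quad t=0,\quad T=3,\quad U_1=U_2=[0,1],\quad b=\sigma=0,\quad\Phi_1=\Phi_2=0,\quad h_2=-2,
\]
and there are no upper barriers. For $i=1,2,3$, let $\mu_i\ge0$ be a smooth function with integral $1$ and support in $[i-1,i]$. The data below are bounded and the controls are separated, so all assumptions of \cite[Section 5]{L13} hold. The barrier $h_2$ is never reached, and by \cite{EKPPQ}
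\[
J_1(u)=\sup_\tau\E\Big[\int_0^\tau f_1(s,u_s)\,ds+h_1(\tau)1_{\{\tau<3\}}\Big].
\]

\begin{example}[The converse of Corollary \ref{suff} is false]\label{ex1}
Let
\[
f_1=\mu_1(s)u_2-\mu_3(s)u_1,\qquad f_2=2\mu_3(s)u_1-\mu_1(s)u_2,\qquad h_1(s)=1-3|s-1| .
\]
We claim that
\[
\cN(0,x)=\{e:\ 1\le e_1\le2,\ 0\le e_2\le3-e_1\},
\]
whereas no point other than $(1,0)$ satisfies the hypothesis of Corollary \ref{suff}. Both players strictly prefer the equilibrium payoff $(2,1)$ to $(1,0)$.

For a control $u$ put $p=\E\int\mu_1u_2\,ds$ and $q=\E\int\mu_3u_1\,ds$. The time $\tau=1$ is optimal on every path, so $J_1=1+p$. Also $J_2=2q-p$. Player 2 secures $0$ by playing $u_2=0$. Hence $\cN(0,x)$ is contained in the trapezoid above.

Conversely, let $p,q\in[0,1]$ with $2q\ge p$. Player 2 plays the constant $p$. Player 1 plays $q$ on $(2,3]$ if $u_2=p$ a.e.\ on $[0,1]$, and plays $0$ in all other circumstances. Player 1 cannot change his own payoff. Player 2 receives $2q-p\ge0$ on paths where he conforms, and at most $0$ on the others. So this is an exact equilibrium, with payoff $(1+p,2q-p)$.

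Finally, let \eqref{IR} hold with $\eps<1$. We have $W_1(2,\cdot)=0$ and $Y^{1,u}_2=-\E[\int\mu_3u_1ds\,|\F_2]$, so $q\le2\eps$. We also have $W_2(0,\cdot)=0$, so $2q-p\ge-\eps$ and $p\le5\eps$. Letting $\eps\to0$ leaves only $e=(1,0)$.
\end{example}

\begin{example}[Condition \eqref{IR} cannot simply be stopped at the barrier]\label{ex2}
Let
\[
f_1=2\mu_2(s)u_2-2\mu_3(s)u_1,\qquad f_2=\mu_2(s)u_2+\mu_3(s)u_1,\qquad h_1(s)=1-4s .
\]
The control $u\equiv(1,1)$ has payoff $(1,2)$. It maximizes $f_2$, so $Y^{2,u}\ge W_2[\cdot]$ at all times. Moreover $Y^{1,u}_0=W_1(0,x)=h_1(0)=1$. Thus each player's payoff dominates his minmax value up to and including its first contact with the barrier.

Nevertheless $(1,2)\notin\cN(0,x)$. An outcome with $J_2\ge2-\eps$ has $\E\int\mu_2u_2\,ds\ge1-\eps$. Player 1 may keep his control up to time $2$ and then play $0$. This does not change $u_2$ on $[0,2]$, and it gives him at least $2-2\eps$.
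\end{example}

\section{Proof of Theorem \ref{main}}

We first show that $\widehat J_j(u)$ is what player $j$ can obtain by deviating from $u$, when the others react as severely as they can.

\begin{proposition}\label{dev}
Let $u\in\cU$ and $\eps>0$.

(a) There is an NAD profile $\alpha$ with outcome $u$ such that $J_j(\alpha'_j,\alpha_{-j})\le\widehat J_j(u)+\eps$ a.s., for all $j$ and all NAD strategies $\alpha'_j$.

(b) For every NAD profile $\alpha$ with outcome $u$ and every $j$, there is $u'_j\in\cU_j$ such that $J_j(u'_j,\alpha_{-j})\ge\widehat J_j(u)-\eps$ a.s.
\end{proposition}

\begin{proof}
It suffices to obtain errors $C\eps$. We write $X$ for the state under $u$, and $X'$ for the state under the controls $u'$ that are actually played.

(a) For each $j$, apply Proposition \ref{feed}(a) to the payoff of player $j$ and the sets $U_j\times\{v\}$, $v\in U_{-j}$. This gives maps $v^j_i:\R^n\to U_{-j}$, on a common grid. For a control $u'_j$ put
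\[
\rho_j=\inf\big\{s\ge t:\ \mathrm{Leb}\{r\in[t,s]:u'_j(r)\ne u_j(r)\}>0\big\}\wedge T .
\]
The event $\{\rho_j<t_i\}$, and the value of $\rho_j$ on it, are determined by $u'_j$ on $[t,t_i]$.

Player $l$ follows $u_l$ until the first grid point $t_i$ with $\min_{j\ne l}\rho_j<t_i$. He then blames the smallest $j\ne l$ that attains this minimum. On this and every later interval $(t_i,t_{i+1}]$ he plays the $l$-th component of $v^j_i(X'_{t_i})$. Here $X'_{t_i}$ is computed recursively from the observed controls and his own earlier moves. This defines an NAD strategy $\alpha_l$, whose delay times are the grid points. The outcome of $\alpha$ is $u$.

Let $u'$ be the outcome of $(\alpha'_j,\alpha_{-j})$, and put $\rho=\rho_j$. The other players follow $u$ up to the first grid point strictly after $\rho$, so they all blame $j$. Thus $u'=u$ and $X'=X$ on $\lb t,\rho\rb$, and $u'$ satisfies \eqref{follow}. Consequently
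\[
Y^{j,u'}_\rho\le W_j[\rho]+\eps(1+|X_\rho|^2)\le\widehat Y^{j,u}_\rho+\eps(1+|X_\rho|^2).
\]
On $\lb t,\rho\rb$ the two RBSDEs have the same driver and the same upper barrier, and $h_j\le W_j$. Lemma \ref{comp} gives $J_j(u')\le\widehat J_j(u)+C\eps$.

(b) Let $\cG$ consist of the graphs of the Borel maps $\chi:U_{-j}\to U_j$. Since $H_j$ is uniformly continuous in the control,
\[
\sup_\chi\inf_{v\in U_{-j}}H_j(\cdot,(\chi(v),v))=H_j^+ .
\]
So Proposition \ref{feed}(b) applies. It gives maps $\chi_i^{x'}:U_{-j}\to U_j$, indexed by $i$ and $x'\in\R^n$.

Let $\rho$ be the first time at which $\widehat Y^{j,u}=W_j[\cdot]$. For $v\in\cU_{-j}$ define $\gamma(v)\in\cU_j$ recursively along the grid. For $s\in(t_i,t_{i+1}]$, put $\gamma(v)_s=\chi_i^{X'_{t_i}}(v_s)$ on $\{\rho<t_i\}$, where $X'$ is the state under $(\gamma(v),v)$. Elsewhere put $\gamma(v)=u_j$.

The map $\gamma$ is nonanticipative, although it has no delay. By Lemma \ref{fix}(i), the map
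\[
\Psi(v)=\big(\alpha_l((\gamma(v),v)_{-l})\big)_{l\ne j}
\]
is strictly causal. Let $v^*$ be its fixed point, and put $u'=(\gamma(v^*),v^*)$. Then $u'$ is the outcome of the constant strategy $u'_j$ against $\alpha_{-j}$.

We have $\Psi(u_{-j})=u_{-j}$ on $\lb t,\rho\rb$, so Lemma \ref{fix}(ii) gives $u'=u$ on $\lb t,\rho\rb$. Since $u'$ satisfies \eqref{follow},
\[
\widehat Y^{j,u}_\rho=W_j[\rho]\le Y^{j,u'}_\rho+\eps(1+|X_\rho|^2).
\]
Apply Lemma \ref{comp} to $\widehat Y^{j,u}$ and $Y^{j,u'}$ on $\lb t,\rho\rb$. By the choice of $\rho$, on $\{\kappa<\rho\}$ we have $Y^{j,u'}_\kappa=g_j[\kappa]\ge\widehat Y^{j,u}_\kappa$. Hence $\widehat J_j(u)\le J_j(u')+C\eps$.
\end{proof}

The next lemma turns conditions on expectations into almost sure conditions. It also gives convexity.

\begin{lemma}\label{mix}
Let $u^0,u^1\in\cU$, $\lambda\in[0,1]$ and $\eps>0$. There is $u\in\cU$ such that, a.s.\ and for all $j$,
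\[
|J_j(u)-\lambda\E J_j(u^1)-(1-\lambda)\E J_j(u^0)|\le\eps,
\]
and such that the same inequality holds with $\widehat J_j$ in place of $J_j$.
\end{lemma}

\begin{proof}
Let $0<\delta<T-t$ and $r=t+\delta$. Choose an event $\Omega_1$ of probability $\lambda$ that is determined by $B_{t+\delta/2}-B_t$, and let $\Omega_0$ be its complement. Define a Brownian motion $\tilde B$ by
\[
\tilde B_s=(2r/\delta)^{1/2}\big(B_{t+\delta/2+s\delta/(2r)}-B_{t+\delta/2}\big)\quad(s\le r),\qquad\tilde B_s=\tilde B_r+B_s-B_r\quad(s\ge r).
\]
Then $\F_t$, $\Omega_1$ and $\tilde B$ are independent.

Write $u^i$, its state process and $Y^{j,u^i}$ as functionals of $B$, and substitute $\tilde B$ for $B$. This gives copies $(\tilde u^i,\tilde X^i,\tilde Y^i)$ with the same law. On $[r,T]$ these copies are $\mathbb F$-adapted and solve the original equations driven by $B$, starting from $\tilde X^i_r$. This is clear for solutions in the usual sense. It extends to $\widehat Y^{j,u^i}$ by the approximation used in Lemma \ref{ex}.

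Let $u$ be constant on $[t,r]$, and equal to $\tilde u^i$ on $(r,T]\times\Omega_i$. By locality and Lemma \ref{est}(i), $|Y^{j,u}_r-\tilde Y^i_r|\le C|X_r-\tilde X^i_r|$ on $\Omega_i$. Also $\E[|X_r-x|+|\tilde X^i_r-x|\,|\F_t]\le C\sqrt\delta$. By independence,
\[
\big|\E[Y^{j,u}_r|\F_t]-\lambda\E Y^{j,u^1}_r-(1-\lambda)\E Y^{j,u^0}_r\big|\le C\sqrt\delta .
\]
By Lemma \ref{est}(ii), we may replace $r$ by $t$ in all three terms, at a further cost $C\sqrt\delta$. The same argument applies to $\widehat Y$. It remains to take $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathcal P\subset\R^{2N}$ be the closure of the set of vectors $((\E J_j(u))_j,(\E\widehat J_j(u))_j)$, $u\in\cU$. It is compact, and it is convex by Lemma \ref{mix}. Since $\widehat J_j\ge J_j$, condition (ii) says that $(e,e)\in\mathcal P$. So the last assertion of the theorem will follow from the equivalences.

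By Lemma \ref{mix}, (ii) implies that for every $\eps\in(0,1)$ there is $u\in\cU$ with
\begin{equation}\label{as}
e_j-\eps\le J_j(u)\le\widehat J_j(u)\le e_j+\eps\quad\text{a.s.},\qquad j=1,\dots,N .
\end{equation}

\emph{(i)$\Rightarrow$(ii).} Let $\alpha$ be as in the definition of a Nash equilibrium payoff, and let $u$ be its outcome. Proposition \ref{dev}(b) gives $\widehat J_j(u)\le J_j(u)+2\eps$.

\emph{(ii)$\Rightarrow$(i).} Take $u$ as in \eqref{as}, and $\alpha$ as in Proposition \ref{dev}(a). Then no deviation gains more than $3\eps$.

\emph{(ii)$\Rightarrow$(iii).} Take $u$ as in \eqref{as}. We construct $z^j$ and $\tau_{j\pm}$ separately for each $j$, and we drop $j$ and $u$ from the notation. Let $\tau_-$ be the first time at which $Y=h[\cdot]$, and let $\tau_+$ be the first time at which $\widehat Y=g[\cdot]$. Put $\theta=\tau_-\wedge\tau_+$ and $\Delta=\widehat Y-Y\ge0$.

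On $\lb t,\theta\lb$ we have $h[\cdot]<Y\le\widehat Y<g[\cdot]$. Let $\kappa\le\theta$ be a stopping time. By (R1), (R2) and \eqref{lin}, for some $Q\in\mathcal Q$,
\[
2\eps\ge\Delta_t\ge\cE_{t,\kappa}[\widehat Y_\kappa]-\cE_{t,\kappa}[Y_\kappa]\ge e^{-LT}\E^Q[\Delta_\kappa|\F_t].
\]
Let $\Theta$ be the density of $Q$ divided by its conditional expectation given $\F_t$. The conditional moments of $\Theta^{-1}$ and of $\Delta_\kappa$ are bounded. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{small}
\E[\Delta_\kappa^2|\F_t]\le\E[\Theta\Delta_\kappa|\F_t]^{1/2}\,\E[\Theta^{-1}\Delta_\kappa^3|\F_t]^{1/2}\le C\sqrt\eps .
\end{equation}

Lemma \ref{DM} gives integrands $Z,\widehat Z\in\mathcal H^2$, for $Y$ on $\lb t,\tau_-\rb$ and for $\widehat Y$ on $\lb t,\tau_+\rb$. Set
\[
z_s=Z_s1_{\{s\le\tau_-\}}+\widehat Z_s1_{\{\tau_-<s\le\tau_+\}},
\]
and let $y$ solve \eqref{fwd} with $y_t=e_j$. The stochastic integrals cancel in the following differences, and Lemma \ref{DM} gives
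\[
\begin{array}{ll}
|d(y-Y)|\le L|y-Y|\,ds&\text{on }\lb t,\theta\rb,\\[1mm]
d(y-Y)\le L|y-Y|\,ds&\text{on }\lb t,\tau_-\rb,\\[1mm]
d(\widehat Y-y)\le L|\widehat Y-y|\,ds\quad&\text{on }\lb\theta,\tau_+\rb .
\end{array}
\]
Gronwall's lemma, applied on each path, yields
\[
y_s\le Y_s+C\eps\quad(s\le\tau_-),\qquad\widehat Y_s\le y_s+C(\eps+\Delta_{s\wedge\theta})\quad(s\le\tau_+).
\]
Recall that $Y\le g[\cdot]$ and $W[\cdot]\le\widehat Y$. Moreover $Y_{\tau_-}=h[\tau_-]$ if $\tau_-<T$, $\widehat Y_{\tau_+}=g[\tau_+]$ if $\tau_+<T$, and $Y_T=\widehat Y_T=\Phi(X_T)$. Hence the two terms of $\cC_I(t)$ that belong to player $j$ add up to at most
\[
C\Big(\eps+\Delta_\theta+\int_t^T\Delta_{s\wedge\theta}\,ds\Big).
\]
By \eqref{small}, $\|\cC_I(t)\|_{L^2}\le C\eps^{1/4}$.

Now replace $z=(z^1,\dots,z^N)$ by $z1_{\{|z|\le k\}}$, keeping $u$ and the stopping times. As $k\to\infty$, the solutions of \eqref{fwd} converge in $S^2$, so the costs converge in $L^2$. By \eqref{rep} and \eqref{star}, $D(t,x,e)\le C\eps^{1/4}$. This proves (iii).

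\emph{(iii)$\Rightarrow$(ii).} Let $\eta,\delta\in(0,1)$. By \eqref{rep} there are $k$, a $U^k$-valued control $(u,z)$ and stopping times $\tau_a$ such that $\E[\E^*_t[\cC_I(t)]]\le\eta$, where \eqref{fwd} starts from $e$. The constants below do not depend on $k$. Fix $j$ and drop it from the notation as before.

Put $\tau=\tau_+$, and let $\rho$ be the minimum of $\tau$ and the first time at which $\widehat Y=W[\cdot]$. For $r\in(0,\delta)$ put $\rho_r=(\rho+r)\wedge\tau$. We claim that
\begin{equation}\label{path}
\widehat Y_\rho-y_{\rho_r}\le|W[\rho]-W[\rho_r]|+\ell_+[\rho+r]1_{\{\rho+r<\tau\}}+\bar c_+[\tau].
\end{equation}
Note first that $W[\tau]-y_\tau\le\widehat Y_\tau-y_\tau\le\bar c_+[\tau]$. This proves \eqref{path} when $\rho=\tau$. When $\rho<\tau$, we have $\widehat Y_\rho=W[\rho]$. In that case $W[\rho_r]-y_{\rho_r}$ is at most $\ell_+[\rho+r]$ if $\rho+r<\tau$, and at most $\bar c_+[\tau]$ otherwise. The claim follows.

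Let $\tilde y$ solve the BSDE on $[t,T]$ with driver $f1_{\lb t,\rho\rb}$ and terminal value $\widehat Y_\rho$. After $\rho$ it is constant, with zero integrand. By (R1), $\widehat J_j(u)\le\tilde y_t$. Apply \eqref{lin} to $\tilde y$ and $y$. We obtain $Q$ and $\Gamma$, \emph{independent of $r$}, such that
\[
\widehat J_j(u)-e_j\le\E^Q\Big[\Gamma_{\rho_r}(\widehat Y_\rho-y_{\rho_r})-\int_\rho^{\rho_r}\Gamma_sf(s,X_s,\widehat Y_\rho,0,u_s)\,ds\,\Big|\,\F_t\Big].
\]
Insert \eqref{path}, use \eqref{osc} and \eqref{star}, and average over $r\in(0,\delta)$. This gives
\[
\widehat J_j(u)-e_j\le C\sqrt\delta+C\delta^{-1}\E^*_t[\cC_I(t)] .
\]

For the lower bound, put $\tau=\tau_-$, and let $\rho$ be the minimum of $\tau$ and the first time at which $Y=g[\cdot]$. Now $y_\tau-g[\tau]\le y_\tau-Y_\tau\le\bar c_-[\tau]$. The same reasoning therefore gives
\[
y_{\rho_r}-Y_\rho\le|g[\rho]-g[\rho_r]|+\ell_-[\rho+r]1_{\{\rho+r<\tau\}}+\bar c_-[\tau].
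\]
By (R2), $J_j(u)\ge\cE_{t,\rho}[Y_\rho]$. Linearizing and averaging as above, we find
\[
e_j-J_j(u)\le C\sqrt\delta+C\delta^{-1}\E^*_t[\cC_I(t)].
\]
Take expectations and choose $\delta=\eta^{2/3}$. Then
\[
e_j-C\eta^{1/3}\le\E J_j(u)\le\E\widehat J_j(u)\le e_j+C\eta^{1/3},\qquad j=1,\dots,N.
\]
Since $\eta$ is arbitrary, (ii) holds.
\end{proof}

\begin{remark}
Estimate \eqref{small} shows where the theory without reflection stops applying. It forces approximate individual rationality only up to the time $\theta$. In a game without barriers, the artificial barriers of Remark \ref{one} can be chosen so that $\theta=T$. Then \eqref{IR} is also necessary, in agreement with \cite{BCR,L12}.
\end{remark}

\end{document}
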